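# On the Number of Surviving Sets and the Capacity of Distributed Storage Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the heterogeneous Distributed Storage System (DSS) of Benerjee and Gupta, each node has a list of surviving sets, any one of which must be able to repair it. We ask how large the capacity of an $(n,k)$ DSS can be when its nodes have $L$ surviving sets of size $d$. We determine this for every $L$ and every storage size $\alpha$, up to an additive error $O(\beta(k\sqrt{d\ln n}+d\sqrt k))$, where $\beta$ is the download per helper. The error is of lower order when $k$, $d$ and $\alpha/\beta$ are proportional to $n$. Within this error, it is optimal for each node to draw fixed quotas of helpers from two classes, and unequal storage sizes or repair degrees with the same averages bring no gain. When $n$ is the square of a prime power and $k,d$ are proportional to $n$, we construct exact-repair codes that asymptotically attain the optimum at the minimum bandwidth point. Finally, suppose that sizes and degrees are equal and that every node accepts a fraction $p$ of all $d$-sets. Then the capacity equals the homogeneous capacity whenever $k\le d(1-p)/\ln(1/p)$. For fixed $p$, this threshold is sharp as $d$ and $n/d$ tend to infinity.

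## I. Introduction

A Distributed Storage System (DSS) keeps a file on $n$ unreliable nodes so that any $k$ of them can return it. In the regenerating codes of Dimakis et al. [1], a node holds $\alpha$ packets, and a failed node is rebuilt by downloading $\beta$ packets from each of $d$ helpers. Every set of $d$ other nodes must be able to act as the helpers. We call this the homogeneous DSS.

Benerjee and Gupta [2] let the storage size and the repair degree depend on the node. They also gave each node its own list of permitted helper sets, called surviving sets. They obtained a capacity formula and reported cases in which their system improves on the homogeneous one. That comparison changes two things at once: the nodes become unequal, and the lists become shorter. Short lists have a cost, since a node with few surviving sets has little freedom to avoid busy or absent peers. This suggests a question. *What is the largest capacity that is compatible with a given number of surviving sets?*

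Earlier work mostly treats the two extremes. With complete lists, Ernvall et al. [3] showed that heterogeneity cannot beat the homogeneous DSS with the same average resources. With prescribed helpers, fractional repetition codes can beat it [4], and Hollmann [5] gave bounds for $k=n-1$. The closest work is that of Ahmad and Wang. They proved that choosing helpers improves some point of the tradeoff exactly when $k>\lceil n/(n-d)\rceil$, apart from the case $d=1$, $k=3$, $n$ odd [6]. In [7] they allowed $r$ nodes to be unavailable and gave conditions for an improvement to exist. The usual rule in that setting is to accept any $d$ nodes from a pool of $d+r$. Codes with several repair alternatives and whole-node downloads appear in [8]. To our knowledge, the best capacity as a function of the number of surviving sets has not been studied.

In this paper we find that function up to an explicit additive error. The optimal lists use two classes of helpers, and they can be strictly better than pools. For $n$ the square of a prime power, we give exact-repair codes at the Minimum Bandwidth Regenerating (MBR) point, which are asymptotically optimal when $k$ and $d$ are proportional to $n$. For equal nodes and $n\gg d\gg1$, we also locate the list length at which all gain over the homogeneous DSS disappears.

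Several of our tools have known sources. Barvinok and Samorodnitsky [9] showed that, among set families of a given size, a product of at most two Hamming spheres asymptotically minimizes the expected maximum of symmetric random weights. Our two-class theorem is an analogue of theirs. Here one family must serve at every stage of a failure sequence, and the $n$ families must jointly withstand every sequence. Our coupling is in the style of Marton [10]. Our codes place product-matrix codes [11] on the blocks of a design, in the spirit of [12], [13]. The threshold proof adapts the random-order proof of Turán's theorem [14] and the family scheme of [6].

*Organization:* Section II sets up the model, and Section III states the results. The capacity theorem is proved in Section IV. Section V treats the MBR point, and Section VI proves the threshold. Section VII lists some remaining questions.

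## II. Model

The nodes are $U_1,\dots,U_n$, and we identify $U_i$ with $i$. Node $i$ has storage size $\alpha_i$ and repair degree $d_i$. Nodes fail one at a time, each helper sends $\beta$ packets, and any $k$ nodes must determine the file. We write $N=n-1$ and $z_+=\max\{z,0\}$.

**Definition 1** (Surviving Family). The surviving family $\mathcal S_i$ of node $i$ is a nonempty family of $d_i$-subsets of the other $N$ nodes. Its members are the surviving sets of $i$. For a set $X$ of nodes, put
$$r_i(X)=\min_{S\in\mathcal S_i}|S\setminus X|.$$

With the order of the nodes made explicit, the capacity defined in [2] is
$$\mathcal C=\min_{(i_1,\dots,i_k)}\ \sum_{j=1}^k\min\bigl\{\alpha_{i_j},\ \beta\, r_{i_j}(\{i_1,\dots,i_{j-1}\})\bigr\},\tag{1}$$
where the minimum is over sequences of distinct nodes. This is the least min-cut of the information flow graphs, so it bounds the file size of every code. Throughout, capacity means (1). Equal nodes with complete families give the homogeneous capacity [1]
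$$\mathcal C_{\rm hom}=\sum_{j=0}^{k-1}\min\{\alpha,(d-j)_+\beta\}.$$

**Example 2.** Let $n=6$, $k=3$, $d_i=2$ and $\alpha_i=2\beta$. Divide the nodes into two triples, and let each node be repaired by any two nodes of the opposite triple. Each node then has 3 of the 10 possible surviving sets. Here $\mathcal C=4\beta$, while $\mathcal C_{\rm hom}=3\beta$.

From now on, $k$ and $d$ are integers with $1\le k\le n-1$ and $1\le d\le n-2$. Also $\alpha,\beta>0$, and $L$ is a real number with $1\le L\le\binom Nd$.

**Definition 3** (Budget). A DSS has budget $(\alpha,d,L)$ if
$$\frac1n\sum_i\alpha_i\le\alpha,\qquad \frac1n\sum_i d_i=d,\qquad \frac1n\sum_i\ln|\mathcal S_i|\ge\ln L .$$
It is *regular* if $\alpha_i=\alpha$, $d_i=d$ and $|\mathcal S_i|\ge L$ for every $i$.

**Definition 4** (Two-Class DSS). In a two-class DSS, each node divides the other nodes into two classes, one of which may be empty. Its surviving sets are all the sets containing a prescribed number of nodes from each class.

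## III. Main Results

Put $\delta=d/N$, $\kappa=k/n$, $s=(\ln L)/N$ and $h(x)=-x\ln x-(1-x)\ln(1-x)$. Since $\binom Nd\delta^d(1-\delta)^{N-d}<1$, we have $s<h(\delta)$. Call a probability measure $\mu$ on $[0,1]$ *admissible* if
$$\int x\,d\mu=\delta,\qquad \int h\,d\mu\ge s.$$
Define
$$G_\mu(t)=N\int(x-t)_+\,d\mu(x),\qquad F(\mu)=n\int_0^\kappa\min\{\alpha,\beta G_\mu(t)\}\,dt,$$
and
$$\Phi=\max_{\mu\text{ admissible}}F(\mu).\tag{2}$$
One may read $x$ as the fraction of a class that a surviving set uses, and $\mu$ as giving the relative sizes of the classes.

**Theorem 5.**

1. *Every heterogeneous DSS with budget $(\alpha,d,L)$ satisfies*
$$\mathcal C\le\Phi+\tfrac12\beta d\sqrt k.$$
2. *The maximum in (2) is attained by a measure supported on at most two points.*
3. *Some regular two-class DSS with budget $(\alpha,d,L)$ satisfies*
$$\mathcal C\ge\Phi-13\beta k\sqrt{d\ln n}.$$

If $k$, $d$ and $\alpha/\beta$ are proportional to $n$, then $\Phi=\Theta(\beta n^2)$, and Theorem 5 gives the best capacity to first order. In that range, any first-order advantage over the homogeneous DSS can be had from shorter lists alone, with equal nodes.

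By part 2, computing $\Phi$ is an optimization over two real numbers. At the MBR point $\alpha=d\beta$, it has a closed form for large $k$.

**Corollary 6.** *Let $\alpha\ge d\beta$, and define $u\in[0,\frac12]$ by $h(u)=s$. If $\kappa\ge1-u$, then*
$$\Phi=\tfrac12\beta nN\bigl(\delta-u(1-u)\bigr),$$
*and an optimal measure is supported on $\{u,1-u\}$.*

**Example 7.** Let $d=N/2$, $\alpha=d\beta$ and $k/n\to0.9$. For $L=2^{N/2}$ we have $u\approx0.11$. It is then asymptotically optimal for a node to use 89% of one half of its peers and 11% of the other half. Table I compares this rule with others. Its entries are derived in Section V.

*Table I. Limiting value of $\mathcal C/(\beta n^2)$ in Example 7.*

| Surviving sets per node | Rule | Capacity |
|---|---|---|
| $\binom Nd$ | homogeneous | $0.125$ |
| at least $2^{N/2}$ | any $d$ nodes from a pool | at most $0.194$ |
| at least $2^{N/2}$ | optimal | $0.201\ldots$ |
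| at least $1$ | optimal | $0.2475$ |

At the MBR point, the bound can be approached by codes that restore exactly the lost packets.

**Theorem 8.** *Let $n=q^2$ for a prime power $q$, and let $\beta=1$ and $\alpha=d$. There is a regular DSS with budget $(\alpha,d,L)$ that carries, over a sufficiently large finite field, a linear exact-repair code with file size*
$$B\ge\Phi-O\bigl(n^{7/4}\sqrt{\ln n}\bigr).$$
*The implied constant is absolute.*

Theorem 5 cannot detect a gain smaller than its error terms. The last theorem concerns the existence of any gain at all. For $0<p<1$, put
$$\vartheta(p)=\int_0^1p^z\,dz=\frac{1-p}{\ln(1/p)}.$$

**Theorem 9.** *Let $L=p\binom Nd$ with $0<p<1$.*

1. *Write $L=\binom yd$ with real $y\ge d$. If*
$$k\le\left\lceil\,\sum_{t=0}^d\binom yt\Big/\binom Nt\right\rceil,\tag{3}$$
*and in particular if $k\le\vartheta(p)d$, then every regular DSS with budget $(\alpha,d,L)$ has $\mathcal C=\mathcal C_{\rm hom}$.*
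2. *Fix $p$ and $\varepsilon>0$, and let $d$ and $n/d$ be sufficiently large. If $(\vartheta(p)+\varepsilon)d\le k\le d+1$ and $\alpha\ge d\beta$, then some regular DSS with budget $(\alpha,d,L)$ has $\mathcal C\ge\mathcal C_{\rm hom}+\beta$.*

For $L=1$, the sum in (3) equals $n/(n-d)$, which recovers the condition of [6].

**Example 10.** For $n=6$, $d=2$ and $L=4$, we have $y>3.37$, and the sum in (3) exceeds 2. Hence the gain in Example 2 is impossible with four surviving sets per node, however they are chosen. For $k=d/2$ and $n\gg d\gg1$, the critical fraction is $p\approx0.203$.

## IV. Proof of Theorem 5

### A. The upper bound

**Lemma 11.** *Let $\mathcal S$ be a nonempty family of $b$-subsets of $\{1,\dots,N\}$. Let $X_t$ contain each element independently with probability $t$. There is a probability measure $\mu$ on $[0,1]$ with $N\int x\,d\mu=b$ and $N\int h\,d\mu=\ln|\mathcal S|$ such that*
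$$\mathbb E\min_{S\in\mathcal S}|S\setminus X_t|\le G_\mu(t)\qquad\text{for all }t\in[0,1].$$

*Proof.* Take independent uniform variables $T_1,\dots,T_N$ on $[0,1]$, and realize $X_t$ as $\{l:T_l<t\}$. Use the same variables to generate a uniform member $S$ of $\mathcal S$, one element at a time. Given the decisions on $1,\dots,l-1$, let $x_l$ be the conditional probability that a uniform member contains $l$. Put $l$ in $S$ if $T_l<x_l$.

Let $\mu$ be the average of the distributions of $x_1,\dots,x_N$. We have $\sum_l\mathbb Ex_l=b$, and the chain rule for entropy gives $\sum_l\mathbb Eh(x_l)=\ln|\mathcal S|$. Since $x_l$ is independent of $T_l$,
$$\Pr(l\in S\setminus X_t)=\Pr(t\le T_l<x_l)=\mathbb E(x_l-t)_+ .$$
Summing over $l$ proves the lemma. ∎

Let $\mu_i$ be the measure that the lemma gives for $\mathcal S_i$. By the budget, $\mu=\frac1n\sum_i\mu_i$ is admissible.

Give the $n$ nodes independent uniform times $T_i\in[0,1]$. In (1), select the $k$ earliest nodes in order of time. The predecessors of a selected node $i$ are then $\{l:T_l<T_i\}$. By Lemma 11 and the concavity of the minimum, the selected nodes with $T_i\le\kappa$ contribute in expectation at most
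$$\sum_i\int_0^\kappa\min\{\alpha_i,\beta G_{\mu_i}(t)\}\,dt\le F(\mu)\le\Phi .$$

The number of selected nodes with $T_i>\kappa$ is $(k-W)_+$, where $W$ is binomial with parameters $n,\kappa$ and has mean $k$. The expected number is therefore $\frac12\mathbb E|W-k|\le\frac12\sqrt k$. By symmetry, a given node is among them with probability at most $\sqrt k/(2n)$. Node $i$ contributes at most $\beta d_i$, so these nodes add at most $\frac12\beta d\sqrt k$ in expectation. This proves part 1.

### B. Two points suffice

For $0\le\tau\le\kappa$, put
$$\varphi_\tau(x)=\int_\tau^\kappa(x-t)_+\,dt=\tfrac12\bigl[(x-\tau)_+^2-(x-\kappa)_+^2\bigr].$$
Since $G_\mu$ is nonincreasing, $F(\mu)=\min_\tau F_\tau(\mu)$, where
$$F_\tau(\mu)=n\alpha\tau+\beta n\int_\tau^\kappa G_\mu(t)\,dt=n\alpha\tau+\beta nN\int\varphi_\tau\,d\mu .$$
This function is continuous, affine in $\mu$ and convex in $\tau$. The admissible measures form a nonempty, convex, weakly compact set. The minimax theorem [15] thus gives a pair $(\mu^*,\tau)$ such that $F(\mu^*)=F_\tau(\mu^*)=\Phi$ and $\mu^*$ maximizes $F_\tau$ among admissible measures.

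Suppose first that $\tau=\kappa$. Then $F(\mu^*)=k\alpha$, so $\beta G_{\mu^*}(\kappa)\ge\alpha$. Move the mass in $[0,\kappa]$ to its mean, and do the same for $(\kappa,1]$. This preserves the overall mean and the value of $G$ at $\kappa$. By concavity, it does not decrease the integral of $h$. The new measure is admissible and still has $F=k\alpha$.

Now suppose that $\tau<\kappa$. Let $V(m,\sigma)$ be the maximum of $\int\varphi_\tau\,d\mu$ subject to $\int x\,d\mu=m$ and $\int h\,d\mu\ge\sigma$. The function $V$ is concave and is nonincreasing in $\sigma$. It is finite near $(\delta,s)$, because $0<\delta<1$ and $s<h(\delta)$. So it has a supergradient $(\rho,-\lambda)$ there, with $\lambda\ge0$.

Put $\psi(x)=\varphi_\tau(x)+\lambda h(x)-\rho x$. Every probability measure $\mu$ on $[0,1]$ satisfies
$$\int\psi\,d\mu\le V(\delta,s)+\lambda s-\rho\delta\le\int\psi\,d\mu^* .$$
Hence $\mu^*$ is supported on the maximizers of $\psi$. There are two cases.

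1. If $\lambda=0$, then $\psi$ is convex and not constant. Only $0$ and $1$ can be maximizers.
2. If $\lambda>0$, then $\psi$ is continuously differentiable on $(0,1)$, and for $x\ne\tau,\kappa$,
$$\psi''(x)=\mathbf 1_{(\tau,\kappa)}(x)-\frac{\lambda}{x(1-x)}.$$
This is positive on an open interval $I$, possibly empty, and negative at all but finitely many other points. So $\psi$ has no maximizer in $I$. It is strictly concave on each of the at most two components of $[0,1]\setminus I$, and thus has at most two maximizers.

This proves part 2.

### C. The construction

Rounding a measure to integer quotas loses some surviving sets. The next lemma creates a reserve for this loss.

**Lemma 12.** *Let $\mu$ be admissible and $A>0$. There is a probability measure $\nu$ on $[0,1]$ with mean $\delta$, which is an affine image of $\mu$, such that*
$$G_\nu(t)\ge G_\mu(t)-\sqrt{2dA}\qquad\text{for all }t,$$
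*and either $\nu$ is the point mass at $\delta$ or $N\int h\,d\nu\ge\ln L+A$.*

*Proof.* Let $x$ have distribution $\mu$, and let $D$ denote binary relative entropy. Put
$$\Delta=N\bigl(h(\delta)-\mathbb Eh(x)\bigr)=N\,\mathbb E D(x\|\delta).$$
For $x\le\delta$, the second derivative of $D(x\|\delta)$ in $x$ is at least $1/\delta$. Hence $D(x\|\delta)\ge(\delta-x)_+^2/(2\delta)$, and Cauchy–Schwarz gives
$$N\,\mathbb E(x-\delta)_+=N\,\mathbb E(\delta-x)_+\le\sqrt{2d\Delta}.$$

Let $\eta=1$ if $\Delta\le A$, and $\eta=A/\Delta$ otherwise. Let $\nu$ be the distribution of $x-\eta(x-\delta)$. Then $G_\mu-G_\nu\le\eta\sqrt{2d\Delta}\le\sqrt{2dA}$. If $\eta=1$, then $\nu$ is the point mass. Otherwise, the concavity of $h$ gives $N\int h\,d\nu\ge N\,\mathbb Eh(x)+\eta\Delta\ge\ln L+A$. ∎

We also use the function $H(b,c)=(b+c)\,h(b/(b+c))$, with $H(0,0)=0$. It is symmetric, it is nondecreasing and concave in each variable, and $H(0,c)=0$. Therefore
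$$H(b,c)-H(b',c)\le H(1,c)\le1+\ln(1+c)\qquad(0\le b'\le b\le b'+1).\tag{4}$$
For nonnegative integers we have the standard estimate
$$\ln\binom{b+c}{b}\ge H(b,c)-\ln(b+c+1).\tag{5}$$

*Choice of quotas.* Apply Lemma 12, with $A=6\ln n$, to an optimal measure $\mu$ with at most two atoms. Let $\nu$ have mass $w_a$ at $x_a$ for $a=0,1$, with $w_1=0$ if $\nu$ is a point mass. Put
$$b_a^*=Nw_ax_a,\qquad c_a^*=Nw_a(1-x_a).$$
Then $b_0^*+b_1^*=d$ and $c_0^*+c_1^*=N-d$. Round $b_1^*,c_1^*$ down and $b_0^*,c_0^*$ up, obtaining integers $b_a,c_a$ with the same sums. Put $N_a=b_a+c_a$.

If $\nu$ is a point mass, then $\binom{N_0}{b_0}\binom{N_1}{b_1}=\binom Nd\ge L$. Otherwise, (4), (5) and $n\ge3$ give
$$\ln\left[\binom{N_0}{b_0}\binom{N_1}{b_1}\right]\ge\ln L+6\ln n-2(1+\ln n)-2\ln n\ge\ln L .$$
Also $G_\nu(t)=\sum_a((1-t)b_a^*-tc_a^*)_+$, and rounding changes each term by at most 1. Hence, for $0\le t\le1$,
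$$\sum_a(b_a-tN_a)_+\ge G_\mu(t)-\sqrt{12d\ln n}-2.\tag{6}$$

*Choice of classes.* Independently for each node $i$, partition the other nodes uniformly at random into classes $P_i^0,P_i^1$ of sizes $N_0,N_1$. Use the quotas $b_0,b_1$, and set $\alpha_i=\alpha$. This is a regular two-class DSS, and
$$r_i(X)=\sum_a\bigl(b_a-|X\cap P_i^a|\bigr)_+ .\tag{7}$$

Fix a sequence $(i_1,\dots,i_k)$ and a class $a$, and put $t_j=(j-1)/N$. The number $Y_j$ of predecessors of $i_j$ in $P_{i_j}^a$ is hypergeometric with mean $m_j=t_jN_a$. The $Y_j$ are independent, because they depend on the partitions of different nodes. Define
$$Z_j=\bigl[(b_a-m_j)_+-(b_a-Y_j)_+\bigr]_+ .$$
If $Z_j\ge z>0$, then $Y_j\ge m_j+z$ and $m_j+z\le b_a\le d$. The Chernoff bound for hypergeometric variables [16, Theorems 2.1 and 2.10] states that
$$\Pr(Y_j\ge m_j+z)\le\exp\left(-\frac{z^2}{2(m_j+z/3)}\right).$$
It follows that $\Pr(Z_j\ge z)\le e^{-z^2/(2d)}$, and so
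$$\mathbb E\,e^{Z_j^2/(4d)}\le1+\int_1^\infty v^{-2}\,dv=2.$$
By independence and Markov's inequality,
$$\Pr\Bigl(\sum_jZ_j^2\ge4dk\ln(6n)\Bigr)\le(3n)^{-k}.$$

There are at most $2n^k$ choices of sequence and class. So some choice of partitions avoids all these events. For that choice, Cauchy–Schwarz gives $\sum_jZ_j\le2k\sqrt{d\ln(6n)}$ for every sequence and both classes. By (6) and (7),
$$\mathcal C\ge\sum_{j=1}^k\min\{\alpha,\beta G_\mu(t_j)\}-\beta k\Bigl(\sqrt{12d\ln n}+2+4\sqrt{d\ln(6n)}\Bigr).$$
Since $G_\mu$ is nonincreasing and $\Phi\le\beta kd$, the sum is at least
$$N\int_0^{k/N}\min\{\alpha,\beta G_\mu(t)\}\,dt\ge\frac Nn\Phi\ge\Phi-\beta k.$$
Finally, $3+\sqrt{12d\ln n}+4\sqrt{d\ln(6n)}\le13\sqrt{d\ln n}$ for $n\ge3$. This proves part 3. ∎

**Remark 13.** For $L=1$, the inequality $(x-t)_+\le x(1-t)$ shows that the measure on $\{0,1\}$ with mean $\delta$ is optimal. It has $G_\mu(t)=d(1-t)$. The point mass at $\delta$ has $G_\mu(t)=(d-Nt)_+$, which gives the continuous form of $\mathcal C_{\rm hom}$. If $L=p\binom Nd$, then $Nh(\delta)-\ln L\le\ln(n/p)$ by (5). Lemma 12, applied with any $A>\ln(n/p)$, then shows that $\Phi$ exceeds the value of the point mass by at most $\beta k\sqrt{2d\ln(n/p)}$.

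## V. Analysis of the MBR Point

For $\alpha\ge d\beta$ and any $\mu$ with mean $\delta$, we have $\beta G_\mu\le\alpha$ on $[0,1]$. Hence
$$F(\mu)=\beta nN\int f\,d\mu,\qquad f(x)=\tfrac12\bigl[x^2-(x-\kappa)_+^2\bigr].\tag{8}$$
The function $f$ is 1-Lipschitz on $[0,1]$.

### A. Proof of Corollary 6

The expansion
$$h(x)=\ln2-\sum_{j\ge1}\frac{(1-2x)^{2j}}{2j(2j-1)}$$
shows that $h$ is a concave, strictly decreasing function of $(1-2x)^2$. By Jensen's inequality, every admissible $\mu$ satisfies $\int(1-2x)^2d\mu\le(1-2u)^2$. Equivalently,
$$\int x^2\,d\mu\le\delta-u(1-u).$$
Since $f(x)\le x^2/2$, (8) gives the upper bound.

As $h(u)<h(\delta)$, we have $u<\delta<1-u$. So there is a measure on $\{u,1-u\}$ with mean $\delta$. It is admissible, and it gives equality when $\kappa\ge1-u$. ∎

This gives the third row of Table I. The first row is $\mathcal C_{\rm hom}$, and the last follows from Remark 13 and Theorem 5.

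For the second row, let node $i$ have a pool of size $m$. The condition $\binom md\ge2^{N/2}=2^d$ forces $h(d/m)\ge(d/m)\ln2$, and hence $d/m<0.773$. Also $\mathbb E\,r_i(X_t)\le(d-tm)_++\sqrt n$, and the first term has integral at most $d^2/(2m)$. The random-order argument of Section IV-A now gives $\mathcal C\le(0.773/4+o(1))\beta n^2$.

### B. Proof of Theorem 8

*The component code.* We use the product-matrix MBR code [11] in polynomial form. Label a block of nodes by distinct field elements $a_i$. The message is a symmetric polynomial $M(y,z)$ of degree less than $b$ in each variable. Node $i$ stores the $b$ coefficients of $M(a_i,z)$. To repair it, helper $j$ sends $M(a_j,a_i)=M(a_i,a_j)$. Any $b$ helpers in the block determine $M(a_i,z)$ by interpolation. For $b=0$, the code is empty.

A message vanishes on $m$ given nodes exactly when it is divisible by $\prod(y-a_i)(z-a_i)$, the product being over those nodes. The linear map from messages to the contents of these nodes therefore has rank
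$$\binom{b+1}2-\binom{(b-m)_++1}2\ \ge\ \tfrac12\bigl[b^2-(b-m)_+^2\bigr].\tag{9}$$

*Choice of quotas.* Apply Lemma 12 to an optimal measure, with $A=(q+1)(1+2\ln q)$. The resulting $\nu$ satisfies
$$F(\nu)\ge\Phi-k\sqrt{2dA}\ge\Phi-O\bigl(n^{7/4}\sqrt{\ln n}\bigr).\tag{10}$$
If $\nu$ is the point mass, use one component code on all $n$ nodes, with $b=d$. Every $d$-set of other nodes is then a surviving set. By (9), any $k$ nodes have rank at least $n^2f(d/n)\ge F(\nu)-n$, and we go directly to the precoding step.

Otherwise, cut $\nu$ into $q+1$ consecutive parts of equal mass, splitting atoms if necessary. Let $x_0,\dots,x_q$ be their means. Since $N=(q+1)(q-1)$, the numbers $(q-1)x_\omega$ sum to $d$. Round each of them up or down to an integer $b_\omega\in[0,q-1]$, keeping the sum equal to $d$. The concavity of $h$, together with (4) and (5), gives
$$\sum_\omega\ln\binom{q-1}{b_\omega}\ge N\int h\,d\nu-(q+1)(1+2\ln q)\ge\ln L.\tag{11}$$
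The parts lie in intervals of total length at most 1, and $|b_\omega/q-x_\omega|\le2/q$. Since $f$ is 1-Lipschitz,
$$\frac1{q+1}\sum_\omega f(b_\omega/q)\ge\int f\,d\nu-O(1/q).\tag{12}$$

*The system.* Identify the nodes with the points of the affine plane $\mathbb F_q^2$, and index its $q+1$ directions by $\omega$. On each line of direction $\omega$, place a component code with $b=b_\omega$ and its own message. Every node stores $\sum_\omega b_\omega=d$ packets.

A surviving set of node $i$ consists, for each $\omega$, of $b_\omega$ other points on the line through $i$ in direction $\omega$. These lines partition the other nodes. So a surviving set has $d$ members, each sends one packet, and repair is exact. By (11), each node has at least $L$ surviving sets.

*The rank of $k$ nodes.* Let $K$ be any set of $k$ nodes, and put $m_\ell=|K\cap\ell|$ for each of the $q(q+1)$ lines $\ell$. Counting points and ordered pairs gives
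$$\sum_\ell m_\ell=k(q+1),\qquad \sum_\ell m_\ell(m_\ell-1)=k(k-1).$$
Therefore
$$\sum_\ell(m_\ell-k/q)^2=kq-k^2/q\le q^3,$$
and Cauchy–Schwarz gives $\sum_\ell|m_\ell-k/q|=O(q^{5/2})$.

The right side of (9) is $q$-Lipschitz in $m\ge0$. At $m=k/q=\kappa q$, it equals $q^2f(b/q)$. Ranks add over the lines, and there are $q$ lines in each direction. By (8) and (12), the rank of $K$ is at least
$$q^3\sum_\omega f(b_\omega/q)-O(q^{7/2})\ge F(\nu)-O(n^{7/4}).$$

*Precoding.* Let $B$ be the least rank of a set of $k$ nodes. Map a file of $B$ packets linearly into the space of component messages. For each $K$, some $B\times B$ minor of the map from the file to the contents of $K$ is a nonzero polynomial of degree $B$ in the entries of the precoding matrix. Over a field with more than $B\binom nk$ elements, the product of these polynomials is nonzero at some point. With that precoding matrix, any $k$ nodes recover the file. The rank bounds and (10) complete the proof. ∎

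## VI. Proof of Theorem 9

Call a sequence of distinct nodes a *chain* if each of its nodes has a surviving set containing all its predecessors. In a regular DSS, $r_i(X)\ge d-|X|$, with equality exactly when $X$ lies in a surviving set of $i$. For $k\le d+1$, formula (1) therefore gives two facts.

- If there is a chain of length $k$, then $\mathcal C=\mathcal C_{\rm hom}$.
- If there is none and $\alpha\ge d\beta$, then $\mathcal C\ge\mathcal C_{\rm hom}+\beta$.

*Part 1.* We use Lovász's form of the Kruskal–Katona theorem [17, Problem 13.31]. It states that if a family of $d$-sets has at least $\binom yd$ members, with real $y\ge d$, then for $0\le t\le d$ at least $\binom yt$ sets of size $t$ are contained in its members.

Choose a uniformly random sequence of $d+1$ distinct nodes. Mark a node if one of its surviving sets contains all its predecessors, marked or not. The marked nodes form a chain.

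Given the node in position $t+1$, its predecessors form a uniform $t$-subset of the other $N$ nodes. It is thus marked with probability at least $\binom yt/\binom Nt$. Taking expectations, some chain has length at least the right side of (3), which is at most $d+1$. Its first $k$ nodes form a chain, so $\mathcal C=\mathcal C_{\rm hom}$.

For the simpler condition, write
$$\binom yt\Big/\binom Nt=\prod_{l=0}^{t-1}\frac{y-l}{N-l}.$$
The factors are positive and nonincreasing in $l$, and the product for $t=d$ is $p$. So the product of the first $t$ factors is at least $p^{t/d}$. The sum in (3) is therefore at least $\sum_{t=0}^dp^{t/d}\ge\vartheta(p)d$.

*Part 2.* Choose $p'\in(p,1)$ with $\vartheta(p')<\vartheta(p)+\varepsilon/2$. Divide the nodes as equally as possible into $R=\lceil d/\ln(1/p')\rceil$ groups. Let $\mathcal S_i$ consist of the $d$-sets that avoid the group of $i$ and meet at most $k-2$ groups.

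The nodes of a chain lie in distinct groups. The last node of a chain of length $k$ would therefore have a surviving set meeting $k-1$ groups. So there is no such chain, and it remains to count the surviving sets.

Let $S$ be a uniform $d$-subset of the nodes other than $i$. All limits below are taken as $d\to\infty$ and $n/d\to\infty$. The set $S$ avoids a given set of $m=o(n)$ of these nodes with probability
$$\prod_{l=0}^{d-1}\Bigl(1-\frac m{N-l}\Bigr)=\exp\bigl(-(1+o(1))\,md/n\bigr).$$
Each group, with $i$ removed if present, has $(1+o(1))n/R$ nodes. Hence $S$ avoids a given group with probability $p'+o(1)$, and two given groups with probability $p'^2+o(1)$, uniformly over the groups.

By Chebyshev's inequality, with probability $1-o(1)$ the number of groups that $S$ meets is
$$(1-p'+o(1))R=(\vartheta(p')+o(1))\,d\le k-2 .$$
Thus $\Pr(S\in\mathcal S_i)\ge p'-o(1)\ge p$, as required. ∎

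## VII. Conclusion

We treated the number of surviving sets as a third resource beside storage and repair bandwidth. The resulting tradeoff is determined to first order when $k$, $d$ and $\alpha/\beta$ are proportional to $n$. In that range, equal nodes with two classes of helpers are asymptotically optimal among all heterogeneous systems with the same budget. When $n$ is also the square of a prime power, exact repair costs nothing to first order at the MBR point.

The error in Theorem 5 is not small when $d=O(\ln n)$ or $k$ is bounded, and the optimal families in those ranges remain open. It would also be useful to optimize the families when the individual values $\alpha_i$ and $d_i$ are prescribed, rather than their averages.
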